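# The Critical Batch Size in Zero-Order Optimization of Highly Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accelerated gradient-free method with batch size $B$ minimizes a smooth convex function on $\mathbb R^d$ in $O((1+d/B)N_0)$ iterations, where $N_0=\sqrt{LR^2/\varepsilon}$. This bound stops improving at $B\approx d$. We ask whether any method can turn a larger batch into fewer iterations when the objective has smoothness order $\beta>2$. Up to logarithmic factors, the answer changes at $B_*=d^2/N_0$. Below $B_*$ the accelerated bound is optimal among all randomized methods, even for quadratics and exact function values. Above $B_*$ it can be improved polynomially for every $\beta>2$. The main result is a lower bound for linear systems with condition number $\kappa$: reaching relative accuracy $\varepsilon$ takes $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ rounds of $B\ge d$ arbitrary exact linear measurements of the matrix, unless $d^2/\mathrm{polylog}(d/\varepsilon)$ measurements are made in total.

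## 1 Introduction

Gradient-free methods are compared by three criteria: the number $N$ of successive iterations, the total number $T$ of oracle calls, and the admissible noise level $\Delta$. Lobanov, Bashirov and Gasnikov [1] studied all three for convex functions of smoothness order $\beta>2$. Their kernel method with batch size $B$ has the iteration bound

$$N=O\big((1+d/B)\,N_0\big),\qquad N_0:=\sqrt{LR^2/\varepsilon}. \tag{1}$$

In their analysis, enlarging the batch beyond $d$ ("overbatching") raises the admissible noise level and leaves $N$ unchanged. They regard the resulting value $N_0$ as optimal.

Known lower bounds do not justify this conclusion. A batch of $B\gg d$ values carries far more information than one gradient, and it can be spent on curvature. When $\beta>2$, curvature measured at one point remains valid nearby. With $B\approx d^2$ one can compute a Hessian at every step, and second-order methods need far fewer than $N_0$ steps. A smaller batch can still buy sampled entries, blocks or sketches of the Hessian, all chosen adaptively. The question is whether such partial information can ever reduce the number of iterations.

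We show that it cannot, until the method has made almost enough calls to read the whole Hessian.

### 1.1 Our contribution

- We prove that adaptive linear measurements of a positive definite matrix do not improve on the accelerated convergence rate, provided there are at most $d^2/\mathrm{polylog}$ of them in at most $d/\mathrm{polylog}$ rounds (Theorem 3.2). The measurements are exact and arbitrary, and the method may be randomized.

- We deduce that (1) is optimal up to an absolute constant whenever $N_0\le d/\ln^{11}d$ and $B\le d^2/(N_0\ln^{11}d)$. This holds for every smoothness order and noise level. For convex quadratics we determine the iteration complexity at every batch size, up to a power of $\ln d$. We also obtain the strongly convex analogue for $B\ge d$ (Theorem 4.1).

- We show that the threshold is sharp up to logarithms. For every $\beta>2$, a batch $G$ times larger than $d^2/N_0$ saves a power of $G$ in the number of iterations (Theorem 4.2).

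### 1.2 Related works

**Exact function values.** The closest result is due to Dorn et al. [2]. They prove $T=\Omega(d\min\{d,N_0\})$ for randomized methods on quadratics, by conditioning a Wishart matrix on affine slices. This settles batch sizes $B\le d$. For larger batches it gives $N=\Omega(dN_0/B)$, which is vacuous at $B=dN_0$. We use the same ensemble and the same description of the posterior. Loginov et al. [3] show that statistically optimal methods for highly smooth strongly convex functions need $\Omega(\log d)$ rounds.

**Gradients and linear measurements.** Randomized lower bounds for matrix–vector queries were proved by Simchowitz [4] and by Braverman et al. [5]. The latter use the fact that Schur complements of Wishart matrices are Wishart. Chewi et al. [6] reduce adaptive matrix–vector methods to block Krylov methods. These arguments rely on the invariance of the unexplored block, which general measurements destroy. For general noisy linear measurements, Kacham and Woodruff [7] prove round lower bounds of order $\log(d^2/B)/\log\log d$ for matrix recovery and related problems.

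**Parallel optimization.** If only the gradient is Lipschitz, $\Omega(N_0)$ rounds are needed in high dimension for any polynomial batch size [8]. The hard functions have rapidly changing Hessians. With a Lipschitz $p$-th derivative, constructions of this type give only the tensor-method rate $\varepsilon^{-2/(3p+1)}$ [9].

**Techniques.** Our proof borrows the golfing scheme of Gross [10], the PAC-Bayesian way of bounding operator norms [11], and Haff's Wishart identity [12]. Adding a small random term to the objective in order to handle exact replies also appears in [13]. The upper bound combines the accelerated proximal point method [14] with the reuse of Hessians [15].

### 1.3 Paper organization

Section 2 describes the problem and the idea of the proof. Section 3 states the lower bound for linear measurements. Section 4 derives the results on the batch size. Section 5 discusses them and Section 6 concludes. The appendices contain auxiliary facts and the proof of Theorem 3.2.

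## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The space $\mathbb S$ of symmetric $d\times d$ matrices carries the Frobenius inner product and norm $\|\cdot\|_F$. We set $\mathrm{sym}(K)=(K+K^\top)/2$ and $a_+=\max\{a,0\}$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. The letters $c,C$ denote positive absolute constants.

We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with minimum $f^*$, attained at a point $x^*$ with $\|x^*\|\le R$.

### 2.1 Assumptions on objective function

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2.** For some $\beta>2$, the Taylor polynomial $\mathcal T_x$ of $f$ at $x$ of degree $\lceil\beta\rceil-1$ satisfies $|f(z)-\mathcal T_x(z)|\le L_\beta\|z-x\|^\beta$ for all $x,z$.

Let $\mathcal F_\beta$ be the class of such functions, and let $\mathcal Q$ be its subclass of quadratics

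$$f(x)=\tfrac12x^\top Ax-b^\top x. \tag{2}$$

The class $\mathcal Q$ does not depend on $\beta$ or $L_\beta$. By Appendix A.5, every $f\in\mathcal F_\beta$ satisfies

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le H_\alpha\|x-y\|^\alpha,\qquad \alpha=\min\{1,\beta-2\},\quad H_\alpha=C_\beta L\,(L_\beta/L)^{\alpha/(\beta-2)}. \tag{3}$$

### 2.2 Assumptions on oracle

The oracle returns $f(x)+\xi$ with $\mathbb E\xi^2\le\Delta^2$. In each iteration, or *round*, a method chooses at most $B$ points and receives all the answers together. The queries and the output $\hat x$ are Borel functions of earlier answers and a random seed. Budgets hold on every run. Computation, precision and the norms of the queries are unrestricted.

We write $N^*(\mathcal C,B,\varepsilon)$ for the least number $N\ge1$ of rounds in which some method guarantees $\mathbb Ef(\hat x)-f^*\le\varepsilon$ on the class $\mathcal C$. Zero noise is always admissible, so lower bounds for $\Delta=0$ hold for all $\Delta$.

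Our lower bound allows a stronger oracle.

**Definition 1 (Linear measurement oracle).** For the objective (2), the method is given $b$. A query is any matrix $M\in\mathbb S$, and the answer is $\langle M,A\rangle$.

A function value, a directional derivative or a Hessian entry costs one measurement. A gradient costs $d$ measurements.

### 2.3 The main idea of problem solving

We take $A$ to be a nearly square Wishart matrix with a tiny Gaussian perturbation. Whenever the measurements concentrate on a direction, we reveal the action of the Wishart matrix on that direction. A determinant argument shows that few directions are ever revealed.

The unrevealed block is still subject to almost $d^2$ adaptive and almost exact constraints. We show that their averaged Lagrange multiplier, which we call the *score*, has small operator norm. An exact identity then shows that the posterior mean of the inverse of this block is within a constant factor of its value without constraints. This limits the progress in each round to a fraction $O(\kappa^{-1/2})$ of the remaining error, where $\kappa$ is the condition number.

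The score is bounded by induction on rounds. Split the Wishart factor into logarithmically many blocks of columns. If each block acts almost isometrically on the current constraints, then the score is small. If the score is small, then each block is close to a fresh Gaussian matrix, and so acts almost isometrically on the next constraints.

## 3 Generalization of Lower Bounds for Quadratics to Rounds of Linear Measurements

### 3.1 Background

For small batches we use the following known result.

**Lemma 3.1 ([2], Theorem 2.1).** Let $\varepsilon\le LR^2/32$. A method that finds an $\varepsilon$-minimizer of every $f\in\mathcal Q$ with probability at least $2/3$ needs at least $d\min\{d,N_0\}/4096$ exact function values.

### 3.2 Lower bound on the number of rounds

**Theorem 3.2.** There are absolute constants $c_0\in(0,1/3)$ and $d_0$ with the following property. Let $d\ge d_0$, $0<\mu\le c_0L$ and $0<\varepsilon\le c_0\mu R^2$, and put $\ell=\ln(d\mu R^2/\varepsilon)$. Then there are a vector $b$ and a distribution of matrices $A$, with $\mu I\preceq A\preceq LI$ and $\|A^{-1}b\|\le R$, such that $\mathbb Ef(\hat x)-f^*>\varepsilon$ for every randomized method that makes $T$ linear measurements in $N$ rounds with

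$$\boxed{\;T\le\frac{d^2}{\ell^{11}},\qquad 1\le N\le\min\Big\{c_0\sqrt{\frac L\mu}\,\ln\frac{\mu R^2}{\varepsilon},\ \frac d{\ell^6}\Big\}.\;}$$

The measurements may be divided among the rounds in any way. Nesterov's method matches the first bound on $N$ with one gradient per round. The other two restrictions are necessary up to logarithms: $d(d+1)/2$ measurements, or $d$ rounds of single gradients, determine $A$. The proof is in Appendix B.

## 4 Main Results

### 4.1 Batch sizes below the critical value

**Theorem 4.1.** Let $d\ge C$ and $\varepsilon\le cLR^2$. For all $B\ge1$, $\beta>2$, $L_\beta>0$ and $\Delta\ge0$,

$$\boxed{\;N^*(\mathcal F_\beta,B,\varepsilon)\ \ge\ N^*(\mathcal Q,B,\varepsilon)\ \ge\ c\min\Big\{\Big(1+\frac dB\Big)N_0,\ \frac{d^2}{B\ln^{11}d}\Big\}.\;}$$

For $\Delta=0$ we also have $N^*(\mathcal Q,B,\varepsilon)\le C\min\{(1+d/B)N_0,\ 1+d^2/B\}$.

For the $\mu$-strongly convex subclasses, with $B\ge d$ and the parameters of Theorem 3.2,

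$$N^*\ge\min\Big\{c_0\sqrt{L/\mu}\,\ln(\mu R^2/\varepsilon),\ d^2/(B\ell^{11})\Big\}.$$

*Proof.* **Case 1, when $B\ge d$.** An accurate method must violate one of the upper bounds in Theorem 3.2. We have $T\le NB$ and $d/\ell^6\ge d^2/(B\ell^{11})$, which gives the strongly convex statement. For the convex statement take $\mu=\varepsilon/(c_0R^2)$. Then $\ell=\ln(d/c_0)\le2\ln d$.

**Case 2, when $B<d$.** By Markov's inequality, an accurate method finds a $3\varepsilon$-minimizer with probability at least $2/3$. Lemma 3.1 gives $NB\ge cd\min\{d,N_0\}$.

For the upper bound, central differences give the exact gradient of a quadratic from $2d$ values, so Nesterov's method applies. Alternatively, $(d+1)(d+2)/2$ values at fixed points determine the quadratic. ∎

### 4.2 Batch sizes above the critical value

We now take $\Delta=0$ and $B\ge d$. Finite differences give a gradient in at most two rounds and a Hessian in at most $\lceil3d^2/B\rceil$ rounds. By Assumption 1 and (3), their errors tend to zero with the difference step, uniformly over the class.

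**Algorithm 1 (Zero-order preconditioned proximal method).**

*Input:* an integer $K\ge1$. Set $\lambda=\varepsilon K^2/(8R^2)$, $\eta=\lambda R^2/(8K^4)$ and $x_0=z_0=0$.

For $k=0,\dots,K-1$, with $t_k=(k+2)/2$, $r_k=4R/t_k$ and $\delta_k=H_\alpha(3r_k)^\alpha$:

1. Set $y_k=(1-1/t_k)x_k+z_k/t_k$ and $\varphi_k=f+\frac\lambda2\|\cdot-y_k\|^2$.
2. Compute a symmetric $\widehat H_k$ with $\|\widehat H_k-\nabla^2f(y_k)\|\le\delta_k$.
3. Minimize $\varphi_k$ over $\{x:\|x-y_k\|\le r_k\}$ to accuracy $\eta$. Use Nesterov's projected method for strongly convex functions [16], started at $y_k$, in the norm defined by $\widehat H_k+(\lambda+2\delta_k)I$. Call the result $x_{k+1}$.
4. Set $z_{k+1}=z_k+t_k(x_{k+1}-y_k)$.

*Return* $x_K$.

**Theorem 4.2.** Let $\Delta=0$, $2\le N_0\le d$ and $B=G\,d^2/N_0$ with $1\le G\le N_0$. Algorithm 1 with $K=\lceil G^{2/(2+\alpha)}\rceil$ returns an $\varepsilon$-minimizer of every $f\in\mathcal F_\beta$ after

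$$\boxed{\;N\le C\sqrt{1+H_\alpha R^\alpha/L}\;\,\frac{N_0\ln N_0}{G^{\alpha/(2+\alpha)}}\;}$$

rounds.

*Proof.* **Accuracy.** Put

$$\Psi_k=t_k(t_k-1)(f(x_k)-f^*)+\tfrac\lambda2\|z_k-x^*\|^2,$$

so that $\Psi_0\le\lambda R^2/2$. We show by induction that $\Psi_k\le2\lambda R^2$.

Let $p_k$ minimize $\varphi_k$ on $\mathbb R^d$, and let $\tilde z=z_k+t_k(p_k-y_k)$. Compare $p_k$ with $(1-1/t_k)x_k+x^*/t_k$. Strong convexity of $\varphi_k$ and convexity of $f$ give

$$t_k^2(\varphi_k(p_k)-f^*)+\tfrac\lambda2\|\tilde z-x^*\|^2\le\Psi_k .$$

Hence $z_k$ and $\tilde z$ both lie within $2R$ of $x^*$, and $\|p_k-y_k\|\le r_k$. Step 3 therefore yields $f(x_{k+1})\le\varphi_k(p_k)+\eta$ and $\frac\lambda2\|x_{k+1}-p_k\|^2\le\eta$. Since $t_{k+1}(t_{k+1}-1)\le t_k^2$, we obtain

$$\sqrt{\Psi_{k+1}}\le\sqrt{\Psi_k}+2t_k\sqrt\eta .$$

The added terms sum to at most $2K^2\sqrt\eta=\sqrt{\lambda R^2/2}$, which closes the induction. Finally, $f(x_K)-f^*\le4\Psi_K/K^2\le\varepsilon$.

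**Number of rounds.** All points used in Step 3, including extrapolated ones, lie within $3r_k$ of $y_k$. On that ball,

$$\nabla^2\varphi_k\preceq\widehat H_k+(\lambda+2\delta_k)I\preceq(1+4\delta_k/\lambda)\nabla^2\varphi_k .$$

The initial error is at most $(L+\lambda)r_k^2/2$. Step 3 thus needs $O(\sqrt{1+\delta_k/\lambda}\,\ln(KN_0))$ gradients. It consists of finitely many Lipschitz updates, so a small enough difference step preserves its guarantee. Summing over $k$,

$$N\le C\Big(\frac{Kd^2}B+\Big(K+\sqrt{H_\alpha R^{2+\alpha}/\varepsilon}\;K^{-\alpha/2}\Big)\ln(KN_0)\Big).$$

Substitute $d^2/B=N_0/G\ge1$ and the value of $K$. ∎

## 5 Discussion and Further Work

For $N_0\le d$, exact values and $H_\alpha R^\alpha=O(L)$, the two theorems give the following picture. Logarithms are omitted.

| Batch size | Quadratics | Class $\mathcal F_\beta$, $\beta>2$ |
|---|---|---|
| $1\le B\le d$ | $dN_0/B$ | $dN_0/B$ |
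| $d\le B\le B_*=d^2/N_0$ | $N_0$ | $N_0$ |
| $B_*\le B\le d^2$ | $d^2/B$ | at most $N_0(B_*/B)^{\alpha/(2+\alpha)}$ |

Throughout the middle row, the behaviour seen in [1] is a property of the problem: no method can convert overbatching into fewer iterations.

The results also show that, in high dimension, iteration and oracle complexity cannot be minimized together on $\mathcal F_\beta$. A method with $O(N_0)$ iterations needs only $O(dN_0)$ calls, which is optimal by Lemma 3.1. Polynomially fewer iterations are possible. However, already a reduction to $cN_0$ iterations costs $d^2/\ln^{11}d$ calls, up to a constant, when $N_0\le d/\ln^6d$.

Several questions remain open. We have not optimized $d_0$ or the power of the logarithm, and we expect Theorem 3.2 to hold up to $T=cd^2$. We do not know the exact complexity of $\mathcal F_\beta$ in the last row. Theorem 4.2 concerns exact values, and noise may move the threshold further up. The gap in noisy oracle complexity studied in [1, 3] is not addressed here.

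## 6 Conclusion

For convex functions of any smoothness order $\beta>2$, the iteration complexity of accelerated gradient-free methods is optimal up to the batch size $d^2\sqrt{\varepsilon/(LR^2)}$, and it ceases to be optimal beyond that size, up to logarithmic factors. The reason is that adaptive linear measurements cannot speed up the solution of a linear system until their number is almost the number of entries of the matrix.

# APPENDIX

## A Auxiliary Facts and Results

We write $\gamma$ for the standard Gaussian measure on a Euclidean space, and also for its density.

### A.1 Adaptive linear observations

Let a random vector have a continuous density. Suppose finitely many linear functionals of it are observed, each chosen measurably from the earlier answers. Then the posterior is almost surely the normalized restriction of the density to the resulting affine subspace. This follows by induction from Fubini's theorem: given the past, the next functional is fixed.

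### A.2 Gaussian matrices

Let $Y$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$. With probability at least $1-2e^{-u^2/2}$, its singular values lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$. Also, if $\gamma(\mathcal K)\ge1/2$, then the Euclidean distance to $\mathcal K$ exceeds $u$ with $\gamma$-probability at most $e^{-u^2/2}$. See [17] for both facts.

Let $X$ be $d\times(d+\nu)$ standard Gaussian with $4\le\nu\le d$, and let $A_0=XX^\top$. The density of $A_0$ is proportional to $\det(A_0)^{(\nu-1)/2}e^{-\operatorname{tr}A_0/2}$ on the positive definite cone. For a unit vector $b$, the variable $1/(b^\top A_0^{-1}b)$ has law $\chi^2_{\nu+1}$. By [18, Theorem 1.1], there is an absolute $c_1\in(0,1)$ with

$$\mathbb P\big(\lambda_{\min}(A_0)<c_1\nu^2/d\big)\le2e^{-c\nu}.$$

### A.3 Matrix concentration

We use two bounds from [19].

If $\mathsf B$ is an $n_1\times n_2$ centered Gaussian matrix with $\|\mathbb E\mathsf B^\top\mathsf B\|\le v$ and $\|\mathbb E\mathsf B\mathsf B^\top\|\le v$, then $\mathbb P(\|\mathsf B\|\ge u)\le(n_1+n_2)e^{-u^2/2v}$.

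Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $K$, whose mean has spectrum in $[a,a']$. For $\delta\in(0,1)$, the sum has spectrum in $[(1-\delta)a,(1+\delta)a']$ with probability at least $1-2ne^{-\delta^2a/3K}$.

### A.4 Comparison with the Gaussian measure

Let a random matrix $Y$ have density $e^h$ with respect to $\gamma$, where $h\in C^1$ and both $Y$ and $\nabla h(Y)$ are integrable. If $F$ is 1-Lipschitz for the operator norm, then for $a\ge0$

$$\mathbb E(F(Y)-2a)_+\le\int(F-a)_+\,d\gamma+\mathbb E(\|\nabla h(Y)\|-a)_+ . \tag{4}$$

*Proof.* Let $\psi$ be smooth with $0\le\psi'\le1$, and let $\mathsf P_s$ be the Ornstein–Uhlenbeck semigroup. Put

$$u_s=\mathsf P_s[\psi(F-ae^{-s})],\qquad w_s=\mathsf P_s[\psi'(F-ae^{-s})]\in[0,1].$$

The nuclear norm of $\nabla F$ is at most one almost everywhere, so that of $\nabla u_s$ is at most $e^{-s}w_s$. Integration by parts gives

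$$\frac d{ds}\mathbb Eu_s(Y)=-\mathbb E\langle\nabla h,\nabla u_s\rangle+ae^{-s}\mathbb Ew_s\ge-e^{-s}\,\mathbb E(\|\nabla h\|-a)_+ .$$

Integrate over $s\in(0,\infty)$ and let $\psi$ tend to $(\cdot-a)_+$. ∎

### A.5 Hölder continuity of the Hessian

Suppose a polynomial of degree less than $\beta$ is bounded by $a$ on a ball of radius $r$. Then its $j$-th derivative at the center has norm at most $C_\beta ar^{-j}$. To see this, restrict to lines and polarize.

Let $r=\|x-y\|$ and $h=(L/L_\beta)^{1/(\beta-2)}$. Applying the bound to $\mathcal T_x-\mathcal T_y$ on the ball of radius $r$ about $y$ gives

$$\|\nabla^2\mathcal T_x(y)-\nabla^2f(y)\|\le C_\beta L(r/h)^{\beta-2}.$$

Applying it to $\mathcal T_x$ minus its affine part, on the ball of radius $h$ about $x$, gives $\|D^jf(x)\|\le C_\beta Lh^{2-j}$ for $2\le j<\beta$. Hence $\|\nabla^2\mathcal T_x(y)-\nabla^2f(x)\|\le C_\beta Lr/h$ for $r\le h$. This proves (3) for $r\le h$. For $r>h$ it follows from Assumption 1.

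## B Proof of Theorem 3.2

The hard distribution will not depend on the method, so we may fix the random seed. Since $N\ge1$, we may assume $d\ge\ell^6$. Also $\ell\ge\ln d_0$, so $\ell$ exceeds any absolute constant we need.

### B.1 The random instance

Set

$$\nu=\Big\lceil\max\big\{d\sqrt{34\mu/(c_1L)},\ \ell^2\big\}\Big\rceil,\qquad \sigma=e^{-10\ell},\qquad \tau=e^{-15\ell},$$

$$\rho=\frac d{\ell^4},\qquad J=\lceil20\ell\rceil,\qquad p=\frac{d+\nu}{J+1}.$$

For small $c_0$ we have $\nu\le d/8$. Note that $p\asymp d/\ell$ and $T\le\rho^2$.

Let $X$ be a $d\times(d+\nu)$ standard Gaussian matrix. Split its columns into blocks $X_0,\dots,X_J$ whose widths differ from $p$ by at most one. Let $W$ be an independent standard Gaussian element of $\mathbb S$, and put

$$A_0=XX^\top=\sum_iX_iX_i^\top,\qquad A=A_0+\sigma W .$$

Fix a unit vector $b$. We analyze the method on $(A,b)$. In B.7 we rescale the instance and restrict it to the required class.

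Let $\mathcal L_t\subset\mathbb S$ be the span of the queries of rounds $1,\dots,t$. We append a round $N+1$ with no queries.

### B.2 The revealed subspace

Let $V\subset\mathbb R^d$ and $\mathcal L\subset\mathbb S$ be subspaces. Write $P=\Pi_{V^\perp}$, and let $\mathcal P$ be the orthogonal projection $M\mapsto PMP$ on $\mathbb S$. Define $\Gamma=\mathcal P\Pi_{\mathcal L}\mathcal P$. Let $\mathcal M=\mathcal M(V,\mathcal L)$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at least $\tau^2$.

The space $\mathcal M$ collects the constraints that effectively act on the unrevealed block. It lies in the range of $\mathcal P$, has dimension at most $\dim\mathcal L$, and satisfies

$$\|\Pi_{\mathcal L}(\mathcal P-\Pi_{\mathcal M})K\|_F\le\tau\|K\|_F\qquad\text{for all }K\in\mathbb S. \tag{5}$$

Call $\mathcal M$ *spread* if $\sum_aM_a^2\preceq\rho I$ for an orthonormal basis $(M_a)$ of $\mathcal M$. The sum does not depend on the basis.

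**Lemma B.1.** There are subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_{N+1}$ such that:

- $V_t$ is determined by the answers of rounds $1,\dots,t-1$;
- $\mathcal M_t:=\mathcal M(V_t,\mathcal L_t)$ is spread;
- $\hat x\in V_{N+1}$ and $\dim V_{N+1}\le k:=63d/\ell^6$.

*Proof.* In round $t$, start from $V=V_{t-1}$, and add $\hat x$ if $t=N+1$. While $\mathcal M(V,\mathcal L_t)$ is not spread, add to $V$ a measurably chosen unit vector $v\perp V$ with $\sum_a\|M_av\|^2>\rho$.

Consider the potential $\ln\det(\mathrm{Id}+\Gamma/\t^2)$ with $\t=\tau$. It is nonnegative and starts at zero. A new query raises it by at most $\ln(1+\tau^{-2})\le31\ell$.

Adding a vector $v$ replaces $\mathcal P$ by a smaller projection $\mathcal P'$. Put $\mathcal R=\mathcal P-\mathcal P'$ and $\Gamma_1=\Gamma(\Gamma+\tau^2)^{-1}\succeq\Pi_{\mathcal M}/2$. By Jacobi's identity for complementary minors, the potential changes by

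$$\ln\det(\mathrm{Id}-\mathcal R\Gamma_1\mathcal R)\le-\operatorname{tr}(\mathcal R\Gamma_1)\le-\frac12\sum_a\|\mathcal RM_a\|_F^2\le-\frac12\sum_a\|M_av\|^2 .$$

The last step uses $(\mathcal RM_a)v=M_av$. Thus adding $\hat x$ does not raise the potential, and every other added vector lowers it by more than $\rho/2$. Therefore $\dim V_{N+1}\le1+62T\ell/\rho\le k$. ∎

### B.3 The posterior and the good events

Let $U_{i,t}=X_i^\top V_t$. The unrevealed part of block $i$ is

$$Y_{i,t}=X_i\Pi_{U_{i,t}^\perp}.$$

We view it as a map from $U_{i,t}^\perp$ to $V_t^\perp$. Its width $p_{i,t}=\dim U_{i,t}^\perp$ differs from $p$ by at most $k+1=o(p)$. Moreover,

$$X_iX_i^\top=X_i\Pi_{U_{i,t}}X_i^\top+Y_{i,t}Y_{i,t}^\top. \tag{6}$$

Put $Q_t=V_t\cap V_{t-1}^\perp$. Call block $i$ *good at time $t$* if:

- (a) $\|X_i\|\le3\sqrt d$;
- (b) $\big|\|MY_{i,t}\|_F^2-p\|M\|_F^2\big|\le\frac p4\|M\|_F^2$ for all $M\in\mathcal M_t$;
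- (c) when $t\ge1$, $\|Y_{i,t-1}^\top x\|^2\ge\frac p2\|x\|^2$ for all $x\in Q_t$.

Define

$$q_t=\mathbb P(\text{some block is not good at time }t)+e^{-\rho}.$$

By A.2, $q_0\le2e^{-\rho}$.

Until the end of B.4 we fix $t$ and drop it from the notation. For $\mathcal I\subset\{0,\dots,J\}$, let $\mathcal G_{\mathcal I}$ be the $\sigma$-field generated by:

- the answers of the first $t$ rounds;
- the matrices $\Pi_VX_i$ and $X_i\Pi_{U_i}$ for all $i$;
- the whole blocks $X_i$ for $i\notin\mathcal I$.

These are adaptive linear observations of the pair $(X,A)$. Apply A.1, use (6), and integrate out the unobserved part of $A$. Given $\mathcal G_{\mathcal I}$, the matrices $(Y_i)_{i\in\mathcal I}$ have density proportional to

$$\prod_{i\in\mathcal I}\gamma(Y_i)\cdot\exp\Big(-\frac1{2\sigma^2}\Big\|y_{\mathcal I}-\Pi_{\mathcal L}\sum_{i\in\mathcal I}Y_iY_i^\top\Big\|_F^2\Big). \tag{7}$$

Here $y_{\mathcal I}$ is $\mathcal G_{\mathcal I}$-measurable, and the matrix inside the norm equals $\sigma\Pi_{\mathcal L}W$. Define

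$$Z=\sigma^{-1}\Pi_{\mathcal L}W,\qquad Z_{\mathcal I}=\mathbb E[Z\mid\mathcal G_{\mathcal I}],\qquad s_{\mathcal I}=\|PZ_{\mathcal I}P\| .$$

The matrix $PZ_{\mathcal I}P$ is the score.

### B.4 Good blocks imply a small score

**Lemma B.2.** Let $s_*=260\sqrt{\rho/p}=O(\ell^{-3/2})$. If $|\mathcal I|=J$, then $\mathbb E(s_{\mathcal I}-s_*)_+\le e^{C\ell}q_t$.

*Proof.* For $H\in\mathbb S$ put

$$\Phi_{\mathcal I}(H)=\ln\mathbb E\Big[e^{\langle Z,H\rangle-\|\Pi_{\mathcal L}H\|_F^2/2\sigma^2}\,\Big|\,\mathcal G_{\mathcal I}\Big],\qquad D_{\mathcal I}(H)=\langle Z_{\mathcal I},H\rangle-\Phi_{\mathcal I}(H).$$

Thus $e^{\Phi_{\mathcal I}(H)}$ is the factor by which the integral of (7) changes when $y_{\mathcal I}$ is replaced by $y_{\mathcal I}-\Pi_{\mathcal L}H$.

Given $\mathcal G_\emptyset$, the matrix $W-\Pi_{\mathcal L}W$ is standard Gaussian on $\mathcal L^\perp$. Hence, for every deterministic $H$,

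$$\mathbb Ee^{\Phi_{\mathcal I}(H)}=\mathbb Ee^{\langle W,H\rangle/\sigma-\|H\|_F^2/2\sigma^2}=1. \tag{8}$$

Jensen's inequality gives the crude bound

$$D_{\mathcal I}(H)\le\|\Pi_{\mathcal L}H\|_F^2/2\sigma^2. \tag{9}$$

For $0\le j\le J$ set $a_j=2^{j-J}\sqrt{\rho p}/4$. Then $a_0\le\sigma$ and $a_J=o(p)$. Define

$$\mathcal B_j=\big\{M+E:\ M\in\mathcal M,\ \|M\|_F\le a_j,\ E\in\mathbb S,\ \|\Pi_{\mathcal L}E\|_F\le(2-j/J)\sigma\big\},$$

and let $\delta_{\mathcal I}=\sup_{H\in\mathcal B_j}D_{\mathcal I}(H)\ge0$, where $j=|\mathcal I|$. By (9), $\delta_\emptyset\le5$.

**Step 1: $\delta_{\mathcal I}$ controls the score.** We claim that

$$s_{\mathcal I}\le\frac{13}{a_j}\,(\delta_{\mathcal I}+3\rho+\omega_{\mathcal I}),\qquad\text{where }\omega_{\mathcal I}\ge0\text{ and }\mathbb E\omega_{\mathcal I}\le e^{-\rho}. \tag{10}$$

Let $\theta=a_j/13$, let $\pi=\mathcal N(0,I/\rho)$, and put

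$$\Omega=\iint e^{\Phi_{\mathcal I}(\theta\,\mathrm{sym}(uv^\top))}\,d\pi(u)\,d\pi(v).$$

By (8), $\mathbb E\Omega=1$. So $\omega_{\mathcal I}=(\ln\Omega-\rho)_+$ has mean at most $e^{-\rho}$.

Now fix the data and unit vectors $x,x'\in V^\perp$. Substitute $u=x+g/\sqrt\rho$ and $v=x'+g'/\sqrt\rho$. Let $\mathcal A$ be the set of pairs $(g,g')$ satisfying

$$\|\Pi_{\mathcal M}\mathrm{sym}(gx'^\top)\|_F\le4\sqrt\rho,\qquad\|\Pi_{\mathcal M}\mathrm{sym}(xg'^\top)\|_F\le4\sqrt\rho,\qquad\|\Pi_{\mathcal M}\mathrm{sym}(gg'^\top)\|_F\le4\rho,$$

$$\|Pg\|,\|Pg'\|\le4\sqrt d,\qquad\|\Pi_Vg\|,\|\Pi_Vg'\|\le\tau .$$

Under $\gamma$, the first two norms have mean square at most $\rho$, because $\mathcal M$ is spread. The third has mean square $\dim\mathcal M\le\rho^2$. So each of the first five conditions fails with probability at most $1/16$. The last two are independent of them. Therefore

$$\gamma(\mathcal A)\ge\tfrac12\big(\tau/3\sqrt d\big)^{2k}\ge e^{-\rho}.$$

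On $\mathcal A$, the matrix $H=\theta\,\mathrm{sym}(uv^\top)$ satisfies $\|\Pi_{\mathcal M}H\|_F\le13\theta=a_j$. By (5),

$$\|\Pi_{\mathcal L}(H-\Pi_{\mathcal M}H)\|_F\le\|H-\mathcal PH\|_F+\tau\|H\|_F\le50d^2\tau\le\sigma .$$

Hence $H\in\mathcal B_j$, and

$$\Omega\ge\int_{\mathcal A}\exp\Big(-\rho-\sqrt\rho\,\langle x,g\rangle-\sqrt\rho\,\langle x',g'\rangle+\langle Z_{\mathcal I},H\rangle-\delta_{\mathcal I}\Big)\,d\gamma(g,g').$$

The set $\mathcal A$ is invariant under a change of sign of $g$ or of $g'$. Jensen's inequality on $\mathcal A$ thus gives

$$\ln\Omega\ge-2\rho+\theta\,x^\top Z_{\mathcal I}x'-\delta_{\mathcal I}.$$

Maximizing over $x,x'$ proves (10).

**Step 2: one block absorbs half of a shift.** Let $\mathcal I=\mathcal I'\cup\{i\}$ with $i\notin\mathcal I'$ and $|\mathcal I|=j$. Fix the data $\mathcal G_{\mathcal I}$ and a matrix $H=M+E\in\mathcal B_j$. Put

$$S=Y_iY_i^\top,\qquad\Lambda=\frac M{2p},\qquad K=\Lambda S+S\Lambda-\Lambda S\Lambda .$$

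The change of variables $Y_i\mapsto(I-\Lambda)Y_i$ replaces $S$ by $S-K$. Applied to the shifted integral of (7), it gives

$$e^{\Phi_{\mathcal I}(H)}=\mathbb E\Big[\det(I-\Lambda)^{p_i}\,e^{\operatorname{tr}K/2}\,e^{\Phi_{\mathcal I'}(H-K)}\,\Big|\,\mathcal G_{\mathcal I}\Big]. \tag{11}$$

Integration by parts in (7) against the vector field $\Lambda Y_i$ gives

$$\mathbb E\big[\langle Z_{\mathcal I'},\Lambda S+S\Lambda\rangle\mid\mathcal G_{\mathcal I}\big]=\mathbb E[\operatorname{tr}(\Lambda S)\mid\mathcal G_{\mathcal I}]-p_i\operatorname{tr}\Lambda. \tag{12}$$

Apply Jensen's inequality to (11). The terms linear in $\Lambda$ cancel by (12), and we obtain

$$D_{\mathcal I}(H)\le\mathbb E\Big[D_{\mathcal I'}(H-K)-\langle Z_{\mathcal I'},\Lambda S\Lambda\rangle+\tfrac12\operatorname{tr}(\Lambda S\Lambda)\,\Big|\,\mathcal G_{\mathcal I}\Big]-p_i\big(\operatorname{tr}\Lambda+\ln\det(I-\Lambda)\big). \tag{13}$$

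Since $\|\Lambda\|_F\le1/2$, the last term is at most $p_i\|\Lambda\|_F^2\le a_j^2/2p$.

Suppose that block $i$ is good. This event is $\mathcal G_{\mathcal I'}$-measurable. By (b), the self-adjoint operator $M'\mapsto\Pi_{\mathcal M}(M'S+SM')/2p$ on $\mathcal M$ is within $1/4$ of the identity. Also $\operatorname{tr}(\Lambda S\Lambda)\le5a_j^2/16p$. As $\Lambda S\Lambda\succeq0$,

$$\|M-\Pi_{\mathcal M}K\|_F\le a_j/4+\operatorname{tr}(\Lambda S\Lambda)\le a_{j-1}.$$

By (a) and (5), $\|\Pi_{\mathcal L}(K-\Pi_{\mathcal M}K)\|_F\le27d\tau\le\sigma/J$. Hence $H-K\in\mathcal B_{j-1}$. The bracket in (13) is then at most $\delta_{\mathcal I'}+(s_{\mathcal I'}+\frac12)\,5a_j^2/16p$.

If block $i$ is not good, use (9) and $\|Z\|_F\le\|W\|_F/\sigma$. This case contributes at most $\mathbb E[\zeta\mid\mathcal G_{\mathcal I}]$, where

$$\zeta=e^{C\ell}(1+\|X\|_F+\|W\|_F)^4\,\mathbf 1\{\text{some block is not good}\}.$$

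Splitting according to whether $\|X\|_F+\|W\|_F\le4d$, Gaussian concentration gives $\mathbb E\zeta\le e^{C\ell}q_t$ with a larger $C$.

Take the supremum over $H$ and apply (10) to $\mathcal I'$:

$$\delta_{\mathcal I}\le\mathbb E\Big[\delta_{\mathcal I'}+\frac{26a_j}p(\delta_{\mathcal I'}+3\rho+\omega_{\mathcal I'})+\frac{a_j^2}p+\zeta\,\Big|\,\mathcal G_{\mathcal I}\Big]. \tag{14}$$

**Step 3: induction on $j$.** Let $\bar\delta_j=\rho(1+a_j/a_J)\le2\rho$. Since $a_J=o(p)$ and $a_J^2/p=\rho/16$,

$$\frac{130\rho a_j}p+\frac{a_j^2}p\le\frac{\rho a_j}{2a_J}=\bar\delta_j-\bar\delta_{j-1}.$$

So (14) implies

$$\mathbb E(\delta_{\mathcal I}-\bar\delta_j)_+\le2\,\mathbb E(\delta_{\mathcal I'}-\bar\delta_{j-1})_++e^{-\rho}+\mathbb E\zeta .$$

We have $\delta_\emptyset\le\bar\delta_0$ and $2^J\le e^{C\ell}$. Thus $\mathbb E(\delta_{\mathcal I}-2\rho)_+\le e^{C\ell}q_t$ when $|\mathcal I|=J$. The lemma now follows from (10), because $65\rho/a_J=s_*$. ∎

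### B.5 A small score implies good blocks in the next round

**Lemma B.3.** For $0\le t\le N$ we have $q_{t+1}\le e^{C\ell}q_t$.

*Proof.* Condition on $\mathcal G=\mathcal G_{\{0,\dots,J\}}$ at time $t$. This fixes $Q=Q_{t+1}$ and $\mathcal M_{t+1}$. Fix a block $i$.

For a map $Y:U_{i,t}^\perp\to V_t^\perp$, write $Y^+=Y\Pi_{(Y^\top Q)^\perp}$. Then $Y_{i,t+1}=Y_{i,t}^+$. Let $\mathcal K$ be the set of maps $Y$ satisfying

$$\|Y\|\le3\sqrt d,\qquad\|Y^\top x\|\ge0.9\sqrt p\,\|x\|\quad(x\in Q),$$

$$\big|\|MY^+\|_F-\sqrt p\big|\le0.05\sqrt p\quad(M\in\mathcal M_{t+1},\ \|M\|_F=1).$$

**Step 1: $\gamma(\mathcal K)\ge1/2$.** By A.2, the first two conditions hold with probability $1-o(1)$.

Under $\gamma$, given $\Pi_QY$, the map $Y^+$ consists of $p'=(1+o(1))p$ independent standard Gaussian columns $g_n\in V_{t+1}^\perp$. Define $\mathsf B(g):\mathcal M_{t+1}\to\mathbb R^d$ by $M\mapsto Mg$. Then

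$$\mathbb E\,\mathsf B^\top\mathsf B=\mathrm{Id},\qquad\mathbb E\,\mathsf B\mathsf B^\top=\sum_aM_a^2\preceq\rho I.$$

By A.3, $\|\mathsf B(g)\|^2\le20\rho\ln d$ except with probability $2d^{-8}$. Since $\|\mathsf B(g)\|\le\|g\|$, truncating at this level changes $\mathbb E\,\mathsf B^\top\mathsf B$ by $o(1)$.

Apply the second bound of A.3, with $\delta=0.01$, to the truncated terms of $\sum_n\mathsf B(g_n)^\top\mathsf B(g_n)$. Its failure probability is at most $2d^2e^{-c\ell^2}$, because $p/(\rho\ln d)\ge c\ell^2$. The quadratic form of this sum is $\|MY^+\|_F^2$. So the third condition also holds with probability $1-o(1)$.

**Step 2: maps near $\mathcal K$ are good.** Let $F$ be the operator-norm distance to $\mathcal K$, and put $a=p/(300\sqrt d)$. Suppose $\|Y-\tilde Y\|\le3a$ for some $\tilde Y\in\mathcal K$.

Then $\|Y^\top x\|\ge0.89\sqrt p\,\|x\|$ on $Q$. The spaces $Y^\top Q$ and $\tilde Y^\top Q$ have equal dimension, and their projections differ in norm by at most $3a/(0.9\sqrt p)$. Hence

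$$\|Y^+-\tilde Y^+\|\le3a\Big(1+\frac{3\sqrt d}{0.9\sqrt p}\Big)\le0.05\sqrt p .$$

Thus $F(Y_{i,t})<3a$ implies (b) and (c) at time $t+1$.

**Step 3: the true block is near $\mathcal K$.** Let $\mathcal I=\{0,\dots,J\}\setminus\{i\}$. By (7), the law of $Y_{i,t}$ given $\mathcal G$ has a smooth density $e^h$ with respect to $\gamma$, and

$$\nabla h(Y_{i,t})=2PZ_{\mathcal I}P\,Y_{i,t}.$$

We have $a\asymp\sqrt d/\ell$, so $6s_*\sqrt d\le a$. By Lemma B.2, and by the Cauchy–Schwarz inequality on the event $\|X_i\|>3\sqrt d$,

$$\mathbb E(\|\nabla h\|-a)_+\le6\sqrt d\;\mathbb E(s_{\mathcal I}-s_*)_++e^{C\ell-d/4}\le e^{C\ell}q_t .$$

By Step 1 and A.2, $\int(F-a)_+\,d\gamma\le e^{-a^2/2}\le e^{-\rho}$. Apply (4) conditionally on $\mathcal G$, take expectations, and use Markov's inequality. This gives

$$\mathbb P\big(F(Y_{i,t})\ge3a\big)\le e^{C\ell}q_t.$$

A union bound over the blocks, together with A.2 for condition (a), completes the proof. ∎

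Since $N\ell\le d/\ell^5=\rho/\ell$, Lemmas B.2 and B.3 imply that, for all $t\le N+1$ and $|\mathcal I|=J$,

$$q_t\le e^{-2\rho/3},\qquad\mathbb E(s_{\mathcal I}-s_*)_+\le e^{-2\rho/3}. \tag{15}$$

### B.6 Progress in one round

Let $x_t$ minimize $\|x-A_0^{-1}b\|_{A_0}^2$ over $V_t$, where $\|x\|_{A_0}^2=x^\top A_0x$. Denote the minimum by $g_t$, and put $r_t=b-A_0x_t$. Then $r_t\in V_t^\perp$ and $g_t=r_t^\top A_0^{-1}r_t$. The sequence $g_t$ is nonincreasing. By A.2, $\mathbb Eg_0=1/(\nu-1)$ and $\mathbb Eg_0^2\le1$.

**Lemma B.4.** For $0\le t\le N$ we have $\mathbb Eg_{t+1}\ge(1-4\nu/d)\,\mathbb Eg_t-e^{-\rho/4}$.

*Proof.* **The gain is small compared with the residual.** Let $S_t$ be the Schur complement of $A_0$ on $V_t^\perp$, so that

$$x^\top S_tx=\min_{v\in V_t}\|x+v\|_{A_0}^2\qquad(x\in V_t^\perp).$$

By (6), $S_t\succeq\sum_iY_{i,t}Y_{i,t}^\top$. If all blocks are good at time $t+1$, then (c) gives $x^\top S_tx\ge\frac d2\|x\|^2$ on $Q_{t+1}$. In that case

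$$g_t-g_{t+1}=\max_{x\in Q_{t+1}}\big(2r_t^\top x-x^\top S_tx\big)\le\frac{2\|r_t\|^2}d. \tag{16}$$

**The remaining error is large compared with the residual.** Let $\mathcal H_t$ be generated by the answers of the first $t$ rounds and by $A_0\Pi_{V_t}$. It is contained in every $\mathcal G_{\mathcal I}$ at time $t$, and it determines $r_t$.

Apply A.1 to the pair $(A_0,A)$. Given $\mathcal H_t$, the matrix $A_0$ varies along the range of $\mathcal P$, with density proportional to

$$\det(A_0)^{(\nu-1)/2}\exp\Big(-\tfrac12\operatorname{tr}A_0-\tfrac1{2\sigma^2}\|\Pi_{\mathcal L_t}(A-A_0)\|_F^2\Big).$$

This density is $C^1$ and vanishes on the boundary of the cone. Its logarithmic derivative therefore has mean zero in every such direction:

$$(\nu-1)\,P\,\mathbb E[A_0^{-1}\mid\mathcal H_t]\,P=P-2P\,\mathbb E[Z\mid\mathcal H_t]\,P. \tag{17}$$

Let $\mathcal E_t\in\mathcal H_t$ be the event $\|P\,\mathbb E[Z\mid\mathcal H_t]\,P\|\le1/4$. Jensen's inequality, (15) and $s_*\le1/8$ give $\mathbb P(\mathcal E_t^c)\le8e^{-2\rho/3}$. On $\mathcal E_t$, (17) yields

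$$\|r_t\|^2\le2\nu\,\mathbb E[g_t\mid\mathcal H_t].$$

Combine this with (16). On the exceptional events use $g_t-g_{t+1}\le g_0$ and the Cauchy–Schwarz inequality. We get

$$\mathbb E(g_t-g_{t+1})\le\frac{4\nu}d\,\mathbb Eg_t+\big(9e^{-2\rho/3}\big)^{1/2}.$$

The last term is at most $e^{-\rho/4}$. ∎

Since $\nu\le d/8$ and $N+1\le2N$, iterating Lemma B.4 gives

$$\mathbb Eg_{N+1}\ge\nu^{-1}e^{-16N\nu/d}-d\,e^{-\rho/4}. \tag{18}$$

### B.7 Completion of the proof

Let $\mathcal W$ be the event

$$\frac{c_1\nu^2}d\,I\preceq A_0\preceq16d\,I,\qquad g_0\le\frac2\nu,\qquad\|W\|_F\le2d .$$

By A.2 and standard $\chi^2$ tail bounds, $\mathbb P(\mathcal W^c)\le Ce^{-c\nu}\le Ce^{-c\ell^2}$.

On $\mathcal W$ we have $\|\sigma W\|\le2e^{-9\ell}$ and $A_0\succeq I/d$. Hence

$$\frac{A_0}2\preceq A\preceq17d\,I,\qquad\|A^{-1}b\|^2\le\frac{b^\top A^{-1}b}{\lambda_{\min}(A)}\le R_0^2:=\frac{8d}{c_1\nu^3}.$$

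Also $\|A^{-1}b-A_0^{-1}b\|_{A_0}=\|A_0^{-1/2}\sigma WA^{-1}b\|\le4e^{-7\ell}$. Since $\hat x\in V_{N+1}$, it follows that on $\mathcal W$

$$\|\hat x-A^{-1}b\|_A^2\ge\tfrac14g_{N+1}-8e^{-14\ell}.$$

Moreover $\mathbb E[g_{N+1}\mathbf 1_{\mathcal W^c}]\le\mathbb P(\mathcal W^c)^{1/2}$. Together with (18), this gives

$$\mathbb E\big[\|\hat x-A^{-1}b\|_A^2\,\big|\,\mathcal W\big]\ge\frac1{4\nu}\big(e^{-16N\nu/d}-e^{-10\ell}\big). \tag{19}$$

The hard distribution is that of

$$f(x)=\frac L{17d}\Big(\frac12x^\top Ax-\frac R{R_0}b^\top x\Big),$$

conditioned on $\mathcal W$. By the choice of $\nu$, the Hessian of $f$ lies between $\mu I$ and $LI$. Its minimizer has norm at most $R$. Measurements of this Hessian are known multiples of measurements of $A$. Writing the output as $(R/R_0)\hat x$, its error is

$$\frac{c_1LR^2\nu^3}{272\,d^2}\,\|\hat x-A^{-1}b\|_A^2 .$$

For small $c_0$, the two bounds on $N$ imply $16N\nu/d\le1+\frac12\ln(\mu R^2/\varepsilon)$. In particular, $e^{-16N\nu/d}\ge2e^{-10\ell}$. Since $L\nu^2/d^2\ge\mu$, inequality (19) shows that the expected error is at least

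$$c\,\mu R^2\Big(\frac\varepsilon{\mu R^2}\Big)^{1/2}\ge\frac c{\sqrt{c_0}}\,\varepsilon,$$

where $c$ does not depend on $c_0$. For small enough $c_0$ this exceeds $\varepsilon$. ∎
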